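# The Exact Entropy Gain of Linear Filters under Finite-Dimensional Disturbances, and When Fading Noise Restores Shannon's Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the gain in differential entropy rate from the input to the disturbed output of a causal linear time-invariant filter $G$, started at rest, whose impulse response has finite energy and first sample $1$. Derpich, Müller and Østergaard bounded this gain for stable rational filters, entropy-balanced inputs and independent finite-dimensional disturbances of finite entropy. Under second-moment conditions, we compute it exactly for all such inputs and disturbances, whether or not $G$ is rational. It is the sum of $\log|\rho|$ over those non-minimum-phase zeros $\rho$ that pass a rank test. We also prove that every stationary process with finite variance and finite entropy rate is entropy balanced.

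We then take two independent stationary processes $u,w$ of this kind, with input $u$ and disturbance $e^{-N_k}w_k$, where $N_k\uparrow\infty$ and $N_k/k\downarrow0$. The gain now depends on the singular measure $\mu$ in the canonical factorization of $G$. It equals Shannon's integral of $\log|G|$ if and only if $nN_n^{-2}\mu[\theta-N_n/n,\theta+N_n/n]$ tends to infinity in $\mu$-measure. For every such fading rate, some filter has a positive Shannon integral and zero gain.

## I. Introduction

According to Shannon [1, Theorem 14], a linear filter changes the differential entropy rate of its input by the average logarithm of its magnitude response. In discrete time, the predicted change is

$$\mathcal J(G)=\frac1{2\pi}\int_{-\pi}^{\pi}\log|G(e^{\mathrm i\theta})|\,d\theta .$$

The prediction can fail for a causal filter started at rest. If the impulse response begins with $1$, the first $n$ inputs and outputs are related by a matrix of determinant $1$, so their entropies agree.

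A small amount of extra randomness can restore the gain. Martins and Dahleh [4] obtained such a gain from a random initial state in a feedback loop. Kim [5] obtained it from a short disturbance, for Gaussian signals and rational filters.

The closest work to ours is that of Derpich, Müller and Østergaard [2], published in revised form as [3]; we quote the numbering of [2]. They treat a stable rational filter with $m$ non-minimum-phase (NMP) zeros, $|\rho_1|\ge\dots\ge|\rho_m|>1$, and inputs which they call *entropy balanced*. For a disturbance in a $\kappa$-dimensional subspace, their Theorem 2 states that

$$0\le\text{entropy gain}\le\sum_{i\le\min\{\kappa,m\}}\log|\rho_i|. \tag{1}$$

It also gives a sufficient condition for equality, in terms of limits of singular vectors. Their Theorem 3 proves equality when the disturbance occupies exactly the first $m$ samples.

This leaves three questions, which we address in turn.

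1. *Which inputs are entropy balanced?* The property is verified in [2] for Gaussian and piecewise-constant i.i.d. laws and for processes built from them. The general i.i.d. and stationary cases are described there as difficult. Theorem 1 covers every stationary process with finite variance and finite entropy rate.

2. *What is the gain within the range (1)?* Under second-moment conditions, Theorem 2 proves that the limit exists and evaluates it for every disturbance subspace. It applies to every finite-energy filter with first sample $1$. Zeros on the unit circle and infinitely many NMP zeros are allowed.

3. *Is the full gain given by the zeros or by Shannon's integral?* The two agree for rational filters, but in general they differ by the mass of a singular measure. For independent stationary input and noise as in Theorem 1, Theorem 3 shows that a burst of unbounded but sublinear length yields exactly the contribution of the zeros. For regularly fading noise, Theorem 4 gives a necessary and sufficient condition for Shannon's value. When the ratio in that condition stays of order one, the formula fails, but we do not determine the gain.

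The use of small singular values of the convolution matrix is taken from [2], which builds on Hashimoto and Arimoto [6]. Theorem 1 rests on the standard semicontinuity of relative entropy. The proofs of Theorems 3 and 4 use a stopping-time contour in the manner of Carleson [7, Ch. VIII] and a discrete form of Sjögren's weak-type estimate for Poisson integrals [8]. A square-root threshold resembling the one in Section VI-A occurs in the work of Beurling and Nikolski on cyclic singular inner functions (see [9]); we do not use that theory.

The longer proofs are collected in the Appendix.

### A. Notation

Transfer functions are written in the delay variable $\zeta=z^{-1}$. We identify a sequence $x_1,x_2,\dots$ with $\sum_kx_k\zeta^{k-1}$, so that $\ell^2$ is the Hardy space $H^2$. The vector of its first $n$ samples is $\mathbf x_n$. We put $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $|I|$ for the length of an arc and $|\nu|$ for the total mass of a measure. The letter $C$ denotes absolute constants, which may change from line to line.

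The matrix $T_n(F)$ is the $n\times n$ lower triangular Toeplitz matrix of the power series $F$. It is multiplicative in $F$, and $\|T_n(F)\|\le\sup_{|\zeta|<1}|F|$. The projection onto the first $K$ coordinates is $P_K$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and

$$L(M)=\sum_i\log^+\sigma_i(M).$$

If $|F|\le1$ and $F(0)\ne0$, then $T_n(F)$ is a contraction with determinant $F(0)^n$, so

$$L(T_n(F)^{-1})=n\log(1/|F(0)|). \tag{2}$$

A sequence of matrices $M_n$ is *thin* if, for each $\varepsilon>0$, only $o(n)$ singular values of $M_n$ exceed $\varepsilon$.

We use four standard facts; see [10] for the first three.

- **(F1)** $\prod_{i\le k}\sigma_i(XY)\le\prod_{i\le k}\sigma_i(X)\sigma_i(Y)$. Hence $L(XY)\le L(X)+L(Y)$.
- **(F2)** $\sigma_{i+j+1}(XY)\le\sigma_{i+1}(X)\sigma_{j+1}(Y)$.
- **(F3)** (Rotfel'd) The function $M\mapsto\sum_i\log(1+\sigma_i(M))$ is subadditive.
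- **(F4)** $h(\mathbf x)\le\frac k2\log(2\pi e\,\mathbb E\|\mathbf x\|^2/k)$ for a random vector in $\mathbb R^k$.

Signals are real and, without loss of generality, have zero mean. A vector with no density has entropy $-\infty$.

## II. Problem Definition and Assumptions

The input $u$, disturbance $z$ and output $y$ are related by

$$\mathbf y_n=G_n\mathbf u_n+\mathbf z_n,\qquad G_n=T_n(G).$$

**Assumption 1.** The filter $G(\zeta)=\sum_{k\ge0}g_k\zeta^k$ has real coefficients, with $g_0=1$ and $\sum g_k^2<\infty$.

This assumption is in force throughout. Since $\det G_n=1$,

$$\Delta_n:=h(\mathbf y_n)-h(\mathbf u_n)=h(\mathbf u_n+G_n^{-1}\mathbf z_n)-h(\mathbf u_n).$$

The *entropy gain* is $\mathcal G=\lim_n\Delta_n/n$. Every formula we state for $\mathcal G$ includes the existence of this limit.

Let $a_1,a_2,\dots$ be the $m\le\infty$ zeros of $G$ in $|\zeta|<1$, repeated according to multiplicity, with $|a_1|\le|a_2|\le\cdots$. The NMP zeros are $\rho_i=1/a_i$, and we set

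$$\mathcal B(G)=\sum_i\log|\rho_i|.$$

The canonical factorization [7, Ch. II] reads $G=O\Theta$, where $\Theta=BS_\mu$. Here $O$ is outer, $B$ is the Blaschke product with zeros $a_i$, and

$$S_\mu(\zeta)=\exp\Big(-\int_{\mathbb T}\frac{e^{\mathrm i\theta}+\zeta}{e^{\mathrm i\theta}-\zeta}\,d\mu(\theta)\Big)$$

for a finite positive singular measure $\mu$. Evaluation at $\zeta=0$ gives

$$\mathcal J(G)=\log(1/|\Theta(0)|)=\mathcal B(G)+|\mu|. \tag{3}$$

Rational filters have $\mu=0$.

## III. Geometric Interpretation

### A. Two Illustrative Examples

Let $G=(1-2\zeta)(1-3\zeta)$ and $z=s\varphi$, where $s$ is a random scalar. Referred to the input, the disturbance spreads $\mathbf u_n$ along the vector of the first $n$ coefficients of $\varphi/G$. For $\varphi=1$, $\varphi=1-3\zeta$ and $\varphi=G$, that vector has length of order $3^n$, $2^n$ and $1$, respectively. Theorem 2 will give the gains $\log3$, $\log2$ and $0$.

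Next, for $c>0$, let

$$G(\zeta)=(1-\zeta)^2\exp\big(-2c\zeta/(1-\zeta)\big). \tag{4}$$

The derivative of $G$ is bounded in the disk, so $\sum k^2g_k^2<\infty$ and the impulse response is absolutely summable. There are no NMP zeros. Yet $\mathcal J(G)=c$, because $\mu$ is an atom of mass $c$ at $\theta=0$. No fixed disturbance direction is stretched exponentially, so any gain must come from a growing number of directions.

### B. Stationary Processes Are Entropy Balanced

**Definition 1.** A process $u$ is *entropy balanced* if each $h(\mathbf u_n)$ is finite, $\mathbb E\|\mathbf u_n\|^2\le e^{o(n)}$, and

$$h(\Phi_n\mathbf u_n)=h(\mathbf u_n)+o(n) \tag{5}$$

for each fixed $k$ and each sequence of $(n-k)\times n$ matrices $\Phi_n$ with orthonormal rows.

This is [2, Definition 1] with a moment condition added. The proof of [2, Lemma 5] also uses covariance bounds for the input and the disturbance. For disturbances of growing dimension we need a stronger property.

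**Definition 2.** A process $u$ is *entropy stable* if each $h(\mathbf u_n)$ is finite, $\mathbb E\|\mathbf u_n\|^2=O(n)$, and

$$h(\mathbf u_n+\mathbf v_n)\le h(\mathbf u_n)+o(n)$$

for all random vectors $\mathbf v_n\in\mathbb R^n$ with $\mathbb E\|\mathbf v_n\|^2=o(n)$. The vectors $\mathbf v_n$ may depend on $u$.

**Theorem 1.** *Every stationary process with finite variance and finite entropy rate is entropy stable. Every entropy-stable process is entropy balanced, and satisfies (5) even when $k=k_n=o(n)$.*

For such signals, the gain reduces to a question about matrices.

**Lemma 1.** *Let $\mathbf s$ be independent of $u$, and let $M_n$ be real matrices. Suppose that one of the following holds.*

*(a) The process $u$ is entropy balanced, and $\mathbf s$ is a fixed random vector in $\mathbb R^\kappa$ with finite entropy and finite second moment.*

*(b) We have $\mathbf s=\mathbf w_n$, both $u$ and $w$ are entropy stable, and $M_n$ is thin.*

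*Then $h(\mathbf u_n+M_n\mathbf s)-h(\mathbf u_n)=L(M_n)+o(n)$.*

## IV. Entropy Gain due to Finite-Dimensional Disturbances

**Assumption 2.** The disturbance is $z=\sum_{j=1}^\kappa s_j\varphi_j$, where $\varphi_1,\dots,\varphi_\kappa\in\ell^2$ are real and linearly independent. The vector $\mathbf s$ is independent of $u$ and has finite entropy and finite second moment.

Let $l_i$ be the number of indices $i'<i$ with $a_{i'}=a_i$. Define

$$\lambda_i(\varphi)=\varphi^{(l_i)}(a_i),\qquad \mathbf r_i=(\lambda_i(\varphi_1),\dots,\lambda_i(\varphi_\kappa))\in\mathbb C^\kappa .$$

We call the index $i$ *active* if $\mathbf r_i\notin\operatorname{span}\{\mathbf r_1,\dots,\mathbf r_{i-1}\}$. Let $i_1<\dots<i_q$ be the active indices, so that $q\le\min\{\kappa,m\}$.

**Theorem 2.** *If $u$ is entropy balanced and Assumption 2 holds, then*

$$\mathcal G=\sum_{j=1}^q\log|\rho_{i_j}|. \tag{6}$$

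**Corollary 1.** *Under the same hypotheses:*

*(a) The bounds (1) hold. The upper bound is attained if and only if $q=\min\{\kappa,m\}$ and $|\rho_{i_j}|=|\rho_j|$ for every $j\le q$.*

*(b) The gain is zero if and only if every $\varphi_j/G$ is analytic in $|\zeta|<1$.*

*(c) If the disturbance occupies the first $\kappa$ samples, then $\mathcal G=\sum_{i\le\min\{\kappa,m\}}\log|\rho_i|$.*

*Proof.* Part (a) follows from $i_j\ge j$. The condition in (b) says that all $\mathbf r_i$ vanish. In (c), the $\varphi_j$ span the polynomials of degree less than $\kappa$. By Hermite interpolation, the first $\min\{\kappa,m\}$ indices are then active. ∎

Theorem 3 of [2] is the case of (c) in which $G$ is rational and $\kappa=m$.

## V. Entropy Gain due to Disturbances of Vanishing Power

### A. Reduction to the Inner Factor

**Assumption 3.** The processes $u$ and $w$ are independent and entropy stable. The disturbance is $\mathbf z_n=D_n\mathbf w_n$, where $D_n$ is a thin sequence of diagonal matrices with entries in $[0,1]$.

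For $F\in H^2$ with $F(0)\ne0$, possibly with complex coefficients, put

$$\gamma_n(F)=L(T_n(F)^{-1}D_n).$$

**Lemma 2.** *Under Assumption 3:*

*(a) The sequence $T_n(F)^{-1}D_n$ is thin for every such $F$.*

*(b) $\Delta_n=\gamma_n(G)+o(n)=\gamma_n(\Theta)+o(n)$.*

*(c) If $F_1,F_2$ are inner and nonzero at $0$, then*

$$\gamma_n(F_1)\le\gamma_n(F_1F_2)\le\gamma_n(F_1)+n\log(1/|F_2(0)|).$$

The same estimates show that Shannon's integral bounds the gain for any disturbance of vanishing power.

**Proposition 1.** *Let $u$ be entropy stable and let $\mathbb E\|\mathbf z_n\|^2=o(n)$. Then $\limsup_n\Delta_n/n\le\mathcal J(G)$, even if $z$ depends on $u$.*

### B. Short Disturbances Recover Only the Zeros

The next lemma is our main estimate. It says that the first $\varepsilon n$ disturbance samples recover at most a fraction $C/\log(1/\varepsilon)$ of the singular mass, however that mass is distributed.

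**Lemma 3.** *Let Assumption 3 hold. Fix $0<\varepsilon\le1/e$, put $K=\lfloor\varepsilon n\rfloor$, and let $\nu_n\le\mu$ be positive measures. Suppose that*

$$\|T_n(S_{\nu_n})^{-1}D_n(I-P_K)\|\le1 \tag{7}$$

*for all large $n$. Then*

$$\gamma_n(S_{\nu_n})\le\frac{Cn|\nu_n|}{\log(1/\varepsilon)}+o(n).$$

**Theorem 3.** *Let $u$ and $w$ be independent and entropy stable. Then $\mathcal G=\mathcal B(G)$ in each of the following cases.*

*(a) At horizon $n$, $z_k=w_k$ for $k\le K_n$ and $z_k=0$ otherwise, where $K_n\to\infty$ and $K_n=o(n)$.*

*(b) $z_k=e^{-N_k}w_k$, where $0\le N_k<\infty$ and $N_k/\sqrt k\to\infty$.*

### C. When Fading Noise Yields Shannon's Integral

In the other direction, singular mass is recovered if it sits on a few short arcs.

**Lemma 4.** *Suppose that the diagonal entries of $D_n$ are at least $e^{-N}$, where $N\ge1$. Let $F=B_0S_\nu$, where $B_0$ is a Blaschke product of finite degree $p$ with $B_0(0)\neq0$, and $\nu$ is a singular measure carried by $q$ arcs of length $\ell$. Then*

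$$\gamma_n(F)\ge n\log(1/|F(0)|)-CN\big(p+nq\ell+\sqrt{nq|\nu|}\big).$$

**Assumption 4.** The processes $u$ and $w$ are independent and entropy stable, and $z_k=e^{-N_k}w_k$. The numbers $N_k>0$ are nondecreasing and unbounded, and $N_k/k$ is nonincreasing with limit $0$.

Define

$$\delta_n=\frac{N_n}n,\qquad R_n(\theta)=\frac{\mu[\theta-\delta_n,\theta+\delta_n]}{n\delta_n^2}.$$

**Theorem 4.** *Under Assumption 4, Shannon's formula $\mathcal G=\mathcal J(G)$ holds if and only if*

$$\lim_{n\to\infty}\mu\{R_n\le A\}=0\quad\text{for every }A<\infty. \tag{8}$$

*Whether or not (8) holds,*

$$\liminf_n\frac{\Delta_n}n\ge\mathcal B(G)+\lim_{t\to\infty}\liminf_n\mu\{R_n>t\}, \tag{9}$$

$$\limsup_n\frac{\Delta_n}n\le\mathcal B(G)+\lim_{t\downarrow0}\limsup_n\mu\{R_n>t\}. \tag{10}$$

## VI. Some Implications

Assumption 4 is in force in the first three subsections.

### A. A Stable Filter without NMP Zeros Can Have Positive Gain

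For the filter (4), $R_n(0)=cn/N_n^2$. Thus $\mathcal G=c$ if and only if $N_n=o(\sqrt n)$. If $N_n/\sqrt n\to\infty$, the gain is zero. By Theorem 2, it is also zero for every disturbance satisfying Assumption 2.

### B. The Gain Measures the Dimension of the Singular Measure

**Corollary 2.** *Let $N_k=k^\alpha$ with $0<\alpha<1$, and put $d_*=(1-2\alpha)/(1-\alpha)$. Suppose that the local dimension*

$$d_\mu(\theta)=\lim_{\delta\downarrow0}\frac{\log\mu[\theta-\delta,\theta+\delta]}{\log\delta}$$

*exists and differs from $d_*$ at $\mu$-almost every $\theta$. Then*

$$\mathcal G=\mathcal B(G)+\mu\{d_\mu<d_*\}.$$

*Proof.* Here $n\delta_n^2=\delta_n^{d_*}$, so $R_n(\theta)=\delta_n^{d_\mu(\theta)-d_*+o(1)}$. By dominated convergence, $\mu\{R_n>t\}\to\mu\{d_\mu<d_*\}$ for each $t>0$. Now apply (9) and (10). ∎

If $d_\mu$ equals a constant $d<1$ almost everywhere, the gain therefore drops from $\mathcal J(G)$ to $\mathcal B(G)$ as $\alpha$ crosses $(1-d)/(2-d)$.

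### C. No Fading Rate Works for All Filters

**Corollary 3.** *For every sequence $N_k$ as in Assumption 4, there is a bounded $G$ satisfying Assumption 1 with $\mathcal J(G)=1$ and $\mathcal G=0$.*

*Proof.* Distribute a unit mass by repeated bisection of $\mathbb T$. Split the mass of each arc equally, except at generations $j_1<j_2<\cdots$, where all of it goes to the left half. The limiting measure is singular.

Choose $j_l$ so large that $2\pi2^{-j_l}<\delta_n$ whenever $N_n<4^l$. For large $n$, at most $\log_4N_n$ exceptional generations then have arcs of length at least $\delta_n$. Hence every arc of length $2\delta_n$ has mass at most $C\delta_n\sqrt{N_n}$.

Let $\mu$ be the average of this measure and its reflection, and let $G=eS_\mu$. Then $R_n\le C/\sqrt{N_n}\to0$, and (9) and (10) give $\mathcal G=0$. ∎

### D. Linear Feedback over Gaussian Channels

In the linear feedback scheme of [5], the channel output is $Gu+z$. Here $u$ is the channel noise, $G-1$ is the feedback filter, and $z$ carries the message. Thus $I(\mathbf z_n;\mathbf y_n)=\Delta_n$. The filter-only capacity formula assigns the value $\mathcal J(G)$ to each admissible $G\in H^2$ [5], [11].

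Suppose that $u$ is stationary with finite entropy rate. Theorems 1–3 show that a message signal as in Assumption 2 or Theorem 3(a) falls short of $\mathcal J(G)$ by at least $|\mu|$. The capacity itself is unaffected, since polynomial filters approach it [11].

## VII. Conclusions

In the setting above, the two terms of (3) arise in different ways. A finite-dimensional disturbance collects the contributions of the active zeros and nothing else. The singular mass is invisible to bursts of sublinear length, and regularly fading noise collects all of it exactly when (8) holds. These conclusions apply to every stationary input with finite variance and finite entropy rate. The value of the gain at a critical fading rate, such as $N_k=\sqrt k$ for the filter (4), remains open.

## Appendix

### A. Proofs of the Results of Sections III–V

Formulas (17) and (19) and Lemma 6 are established in Appendix B, independently of this part.

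**Proof of Theorem 1.** Let $u$ be stationary with finite variance and finite entropy rate. Each $h(\mathbf u_n)$ is finite, by (F4) and subadditivity. Let $\mathbb E\|\mathbf v_n\|^2=o(n)$.

Fix $\ell$, and cut $\mathbf u_n+\mathbf v_n$ into $b=\lfloor n/\ell\rfloor$ blocks of length $\ell$ and a remainder. Let $X_n$ be one of the $b$ blocks, chosen uniformly and independently of everything else. Subadditivity and concavity of entropy, with (F4) for the remainder, give

$$h(\mathbf u_n+\mathbf v_n)\le b\,h(X_n)+O(\log n).$$

The corresponding block of $u$ has the law of $\mathbf u_\ell$. Its mean squared distance from $X_n$ is at most $\mathbb E\|\mathbf v_n\|^2/b\to0$. So $X_n$ converges in law to $\mathbf u_\ell$, and the second moments converge. Now

$$h(X)=\tfrac\ell2\log2\pi+\tfrac12\mathbb E\|X\|^2-D\big(X\,\|\,\mathcal N(0,I_\ell)\big),$$

and relative entropy is weakly lower semicontinuous. Therefore $\limsup_nh(X_n)\le h(\mathbf u_\ell)$, and

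$$\limsup_n\tfrac1nh(\mathbf u_n+\mathbf v_n)\le\tfrac1\ell h(\mathbf u_\ell).$$

Letting $\ell\to\infty$ proves entropy stability.

Now let $u$ be any entropy-stable process. Let $k=o(n)$ and $\mathbb E\|\mathbf v_n\|^2=o(n)$. Complete $\Phi_n$ to an orthogonal matrix by adding $k$ rows $\Psi_n$. Take a standard Gaussian vector $\mathbf e\in\mathbb R^k$ independent of $(\mathbf u_n,\mathbf v_n)$. The chain rule and conditioning give

$$h(\mathbf u_n+\mathbf v_n+\Psi_n^T\mathbf e)\ge h(\Phi_n(\mathbf u_n+\mathbf v_n))+h(\mathbf e).$$

Here $h(\mathbf e)\ge0$, and $\mathbf v_n+\Psi_n^T\mathbf e$ has second moment $o(n)$. Hence

$$h(\Phi_n(\mathbf u_n+\mathbf v_n))\le h(\mathbf u_n)+o(n). \tag{11}$$

Conversely, subadditivity and (F4) give

$$h(\mathbf u_n)\le h(\Phi_n\mathbf u_n)+\tfrac k2\log O(n/k)\le h(\Phi_n\mathbf u_n)+o(n).$$

Together with (11) for $\mathbf v_n=0$, this proves (5). ∎

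**Proof of Lemma 1.** Take a singular value decomposition $M_n=Q^T\Sigma R$. Put $\mathbf a=Q\mathbf u_n$, $\mathbf b=R\mathbf s$ and $\mathbf x=\mathbf a+\Sigma\mathbf b$, so that $h(\mathbf x)=h(\mathbf u_n+M_n\mathbf s)$. The subscripts $\le j$ and $>j$ select coordinates.

Let $j$ be the number of singular values greater than $1$. By conditioning and independence,

$$\begin{aligned}h(\mathbf x)&\ge h(\mathbf x\mid\mathbf b_{>j})\ge h(\mathbf a_{>j})+h(\mathbf x_{\le j}\mid\mathbf a,\mathbf b_{>j})\\&=h(\mathbf a_{>j})+L(M_n)+h(\mathbf s)-h(\mathbf b_{>j}).\end{aligned}$$

In case (a), $j$ takes finitely many values. So (5) gives $h(\mathbf a_{>j})=h(\mathbf u_n)+o(n)$, and (F4) bounds $h(\mathbf s)-h(\mathbf b_{>j})$ below by a constant. In case (b), $j=o(n)$, and Theorem 1 applies to both $u$ and $w$. The lower bound follows in both cases.

For the upper bound, take $k\le\dim\mathbf s$. Divide the $i$th coordinate of $\mathbf x_{\le k}$ by $\max\{1,\sigma_i\}$ and apply (F4). Without using independence, we get

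$$h(\mathbf x)\le h(\mathbf x_{>k})+\sum_{i\le k}\log^+\sigma_i+\frac k2\log\frac{4\pi e\,\mathbb E(\|\mathbf u_n\|^2+\|\mathbf s\|^2)}k, \tag{12}$$

where the last term is $0$ if $k=0$.

In case (a), take $k=\kappa$. Then $\mathbf x_{>k}=\mathbf a_{>k}$, and (5) applies.

In case (b), choose $\varepsilon_n\to0$ so slowly that the number $k$ of singular values above $\varepsilon_n$ is $o(n)$. Then $\mathbf x_{>k}=\Phi_n(\mathbf u_n+\mathbf v_n)$, where $\Phi_n$ consists of the last $n-k$ rows of $Q$ and $\|\mathbf v_n\|\le\sigma_{k+1}\|\mathbf s\|$. So (11) applies.

In both cases the last term of (12) is at most $o(n)$. ∎

**Proof of Theorem 2.** Let the $j$th column of $M_n$ consist of the first $n$ Taylor coefficients of $\varphi_j/G$. Then $G_n^{-1}\mathbf z_n=M_n\mathbf s$. By Lemma 1(a), it suffices to prove

$$\lim_n\tfrac1nL(M_n)=\sum_{j\le q}\log|\rho_{i_j}|. \tag{13}$$

Let $V$ be the complex span of the $\varphi_j$. The active functionals are linearly independent on $V$. Choose $\psi_1,\dots,\psi_q\in V$ dual to them, and let $\psi_{q+1},\dots,\psi_\kappa$ be a basis of their common kernel. On $V$, each $\lambda_i$ is a combination of active functionals of index at most $i$. Thus

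$$\lambda_i(\psi_j)=0\ \ (i<i_j),\qquad\lambda_{i_j}(\psi_j)=1\qquad\text{for }j\le q, \tag{14}$$

and $\lambda_i(\psi_j)=0$ for all $i$ when $j>q$.

By (F1), a fixed change of basis alters $L(M_n)$ by $O(1)$. We may therefore build $M_n$ from the $\psi_j$. Also, for a matrix with at most $\kappa$ columns,

$$L(M)=\tfrac12\log\det(I+M^*M)+O(1).$$

*Upper bound.* For $j\le q$, the function $\psi_j/G$ is analytic in $|\zeta|<|a_{i_j}|$, by (14). So column $j$ has norm at most $|\rho_{i_j}|^ne^{o(n)}$. For $j>q$, the function is analytic in the unit disk, so the column has norm at most $e^{o(n)}$. Hadamard's inequality for $I+M_n^*M_n$ gives the upper bound in (13).

*Lower bound.* For $\psi\in V$, let $x$ be the Taylor polynomial of $\psi/G$ of degree less than $n$. Define a linear map $X_n:V\to H^2$ by

$$\psi-Gx=\zeta^nX_n\psi .$$

Since $\sup_{|\zeta|\le1}|x|\le\sqrt n\,\|x\|_2$, we have

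$$\|X_n\psi\|_2\le\|\psi\|_2+\sqrt n\,\|G\|_2\|x\|_2.$$

The function $\zeta^{-n}Gx$ vanishes at $a_i$ to order greater than $l_i$. Therefore $\lambda_i(X_n\psi)=\lambda_i(\zeta^{-n}\psi)$. By Leibniz's rule, this equals $\rho_i^n\lambda_i(\psi)$ plus a combination of the $\lambda_{i'}(\psi)$ with $i'<i$. By (14), the matrix

$$A_n=[\lambda_{i_{j'}}(X_n\psi_j)]_{j',j\le q}$$

is triangular, with diagonal entries $\rho_{i_j}^n$.

Let $M_n'$ consist of the first $q$ columns of $M_n$. Each $\lambda_i$ is bounded on $H^2$, so the estimate for $X_n$ gives

$$A_n^*A_n\preceq c\,n\,(I+M_n'^*M_n'),$$

with $c$ independent of $n$. Taking determinants,

$$L(M_n)\ge L(M_n')\ge n\sum_{j\le q}\log|\rho_{i_j}|-O(\log n).\qquad∎$$

**Proof of Lemma 2.** (a) The singular values of $T_n(F)$ satisfy $\sum\log\sigma_i=n\log|F(0)|$ and $\sum\log^+\sigma_i\le\sum\sigma_i^2\le n\|F\|_2^2$. Hence, for $0<\eta<1$,

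$$\#\{i:\sigma_i<\eta\}\le\frac{n(\|F\|_2^2-\log|F(0)|)}{\log(1/\eta)}. \tag{15}$$

By (F2), the number of singular values of $T_n(F)^{-1}D_n$ above $\varepsilon$ is at most this count plus the number of entries of $D_n$ above $\varepsilon\eta$. Divide by $n$, let $n\to\infty$, and then let $\eta\to0$.

(b) The first equality follows from (a) and Lemma 1(b). For the second, let $f$ be $O$ or $1/O$, and let $c\ge1$. Let $f_2$ be the outer function with boundary modulus $\min\{1,c/|f|\}$, and put $f_1=ff_2$. Both are outer, so $|f_1|\le c$ and $|f_2|\le1$ in the disk. By (F1) and (2), for every matrix $X$,

$$\sum_{i\le k}\log\sigma_i(T_n(f)X)\le k\log c+\frac n{2\pi}\int_{\mathbb T}\log^+\frac{|f(e^{\mathrm i\theta})|}c\,d\theta+L(X).$$

The integral tends to $0$ as $c\to\infty$, because $\log|f|$ is integrable. Thus, whenever $k=o(n)$,

$$\sum_{i\le k}\log\sigma_i(T_n(f)X)\le L(X)+o(n), \tag{16}$$

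uniformly in $X$.

Apply this to $(f,X)=(1/O,\,T_n(\Theta)^{-1}D_n)$ and to $(f,X)=(O,\,G_n^{-1}D_n)$. Each time, let $k$ be the number of singular values of $T_n(f)X$ above $1$, which is $o(n)$ by (a). We obtain $\gamma_n(G)\le\gamma_n(\Theta)+o(n)$ and the reverse inequality.

(c) The left inequality holds because $T_n(F_2)$ is a contraction. The right one follows from (F1) and (2). ∎

**Proof of Proposition 1.** Choose $\eta_n\to0$ with $\mathbb E\|\mathbf z_n\|^2=o(n\eta_n^2)$. By (15), the number $k$ of singular values of $G_n$ below $\eta_n$ is $o(n)$. Use (12) with $M_n=G_n^{-1}$ and $\mathbf s=\mathbf z_n$. Since $\sigma_{k+1}(M_n)\le1/\eta_n$, inequality (11) applies to $\mathbf x_{>k}$. By (16), (2) and (3),

$$\Delta_n\le\sum_{i\le k}\log\sigma_i(G_n^{-1})+o(n)\le L(T_n(\Theta)^{-1})+o(n)=n\mathcal J(G)+o(n).\qquad∎$$

**Proof of Lemma 3.** Put $Y=T_n(S_{\nu_n})^{-1}D_n$. This is the contraction $T_n(S_{\mu-\nu_n})$ times $T_n(S_\mu)^{-1}D_n$. By Lemma 2(a), the number $j$ of singular values of $Y$ above $1$ is $o(n)$.

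For large $n$, Lemma 6 and (7) give $Y=M_1D_n+E$, where

$$\|E\|\le1+\varepsilon^{-C},\qquad L(M_1)\le Cn|\nu_n|/\log(1/\varepsilon).$$

Therefore

$$L(Y)\le\sum_{i\le j}\log\big(\sigma_i(M_1)+\|E\|\big)\le L(M_1)+j\log(2+\varepsilon^{-C}),$$

and the last term is $o(n)$. ∎

**Proof of Theorem 3.** Assumption 3 holds in both cases.

Fix $\kappa$. Keeping only the first $\kappa$ columns of $G_n^{-1}D_n$ cannot increase $L$. For large $n$, these columns come from a fixed basis of the polynomials of degree less than $\kappa$. By (13), Hermite interpolation and Lemma 2(b),

$$\liminf_n\Delta_n/n\ge\sum_{i\le\min\{\kappa,m\}}\log|\rho_i|.$$

The right-hand side tends to $\mathcal B(G)$ as $\kappa\to\infty$.

For the upper bound, fix $\varepsilon\in(0,1/e]$ and take $\nu_n=\mu$. In case (a), the matrix in (7) is eventually zero. In case (b), formulas (17) and (19) with $\tau=n^{-1/2}$ give $\|T_n(S_\mu)^{-1}\|\le e^{O(\sqrt n)}$. Since $\inf_{k>\varepsilon n}N_k/\sqrt n\to\infty$, condition (7) holds here too. Lemmas 2 and 3 now give

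$$\Delta_n\le n\mathcal B(G)+\gamma_n(S_\mu)+o(n)\le n\mathcal B(G)+\frac{Cn|\mu|}{\log(1/\varepsilon)}+o(n).$$

Let $\varepsilon\to0$. ∎

**Proof of Lemma 4.** Let $\sigma_i\le1$ be the singular values of $T_n(F)$. The hypothesis on $D_n$ gives $\gamma_n(F)\ge\sum_i(\log(1/\sigma_i)-N)^+$. By (2),

$$n\log\frac1{|F(0)|}-\gamma_n(F)\le\sum_i\min\Big\{\log\frac1{\sigma_i},N\Big\}\le2N\sum_i(1-\sigma_i^2).$$

The last step is immediate for terms with $\sigma_i^2\le1/2$. For the other terms, $\log(1/\sigma_i)\le1-\sigma_i^2$.

Write $F=\sum f_k\zeta^k$, so that $\sum|f_k|^2=1$, and put $r=e^{-1/n}$. Computing the Frobenius norm, and using $\min\{k,n\}\le2n(1-r^{2k})$, we obtain

$$\sum_i(1-\sigma_i^2)=\sum_k\min\{k,n\}|f_k|^2\le\frac n\pi\int_{\mathbb T}\big(1-|F(re^{\mathrm i\theta})|^2\big)\,d\theta .$$

The integrand is at most $(1-|B_0|^2)+(1-|S_\nu|^2)$.

The coefficients $b_k$ of $B_0$ satisfy $\sum k|b_k|^2=p$, by the argument principle. So the mean of the first term is $\sum|b_k|^2(1-r^{2k})\le2p/n$.

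The second term vanishes if $\nu=0$. Otherwise, it is at most $\min\{1,2U_\nu(\theta+\mathrm i/n)\}$, with $U_\nu$ as in (17). Enlarge each of the $q$ arcs by $s$ on both sides. The integral over the enlarged arcs is at most $q(\ell+2s)$. By (17) and Fubini's theorem, the integral over their complement is at most $C|\nu|/(ns)$. Taking $s=\sqrt{|\nu|/(nq)}$ completes the proof. ∎

**Proof of Theorem 4.** Write $\delta=\delta_n$, and take $n$ so large that $\delta\le1\le N_n$. Assumption 3 holds, because $N_k\to\infty$.

*Lower bound.* Fix $t\ge1$ and a finite $p\le m$. Let $B_0$ be the Blaschke product with zeros $a_1,\dots,a_p$. Let $\nu$ be the restriction of $\mu$ to $\{R_n>t\}$.

Choose a maximal subset of $\{R_n>t\}$ whose points are more than $2\delta$ apart, and let $q$ be its size. The arcs of half-length $\delta$ around these points are disjoint, and each has $\mu$-mass above $tn\delta^2$. Hence $qn\delta^2\le|\mu|/t$. By maximality, the concentric arcs of length $4\delta$ carry $\nu$.

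Apply Lemma 4 with $N=N_n=n\delta$ and $\ell=4\delta$. Its error term, divided by $n$, is at most

$$C\big(p\delta+|\mu|/t+|\mu|/\sqrt t\big).$$

Since $B_0S_\nu$ divides $\Theta$, Lemma 2 gives

$$\frac{\Delta_n}n\ge\sum_{i\le p}\log|\rho_i|+\mu\{R_n>t\}-\frac{C|\mu|}{\sqrt t}-o(1).$$

Let $n\to\infty$, then $p\to m$ and $t\to\infty$. This proves (9). Together with (3) and Proposition 1, it shows that (8) implies $\mathcal G=\mathcal J(G)$.

*Upper bound.* Fix $0<t<1$ and $A\ge t$, and define

$$\nu_n=\frac tA\,\mu|_{\{R_n\le A\}}\le\mu .$$

An arc of length $\delta$ that contains a point $\theta$ of $\{R_n\le A\}$ lies in $[\theta-\delta,\theta+\delta]$. So every arc of length $\delta$ has $\nu_n$-mass at most $tn\delta^2$. With $\tau=\sqrt t\,\delta$, formula (17) gives

$$\max_\theta U_{\nu_n}(\theta+\mathrm i\tau)\le Ctn\delta^2\sum_{l\ge0}\frac\tau{(\tau+l\delta)^2}\le C\sqrt t\,N_n .$$

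By (19), $\|T_n(S_{\nu_n})^{-1}\|\le\exp(C_0\sqrt t\,N_n)$ for an absolute constant $C_0$.

From now on let $t$ be so small that $\varepsilon=t^{1/4}$ satisfies $C_0\sqrt t\le\varepsilon\le1/e$. For $\varepsilon n<k\le n$, we have $N_k\ge(k/n)N_n\ge\varepsilon N_n$. Hence (7) holds.

Apply Lemma 2(c) with $F_1=S_{\nu_n}$ and $F_2=\Theta/S_{\nu_n}$, and then Lemma 3. The result is

$$\frac{\Delta_n}n\le\mathcal J(G)-\frac tA\Big(1-\frac C{\log(1/t)}\Big)\mu\{R_n\le A\}+o(1).$$

Taking $A=t$, and letting $n\to\infty$ and then $t\to0$, proves (10).

Finally, suppose that (8) fails. Then there are $A\ge1$ and $c>0$ such that $\mu\{R_n\le A\}\ge c$ for infinitely many $n$. Fix $t$ so small that also $C/\log(1/t)\le1/2$. The last display gives

$$\liminf_n\Delta_n/n\le\mathcal J(G)-tc/(2A)<\mathcal J(G).\qquad∎$$

### B. Technical Lemmas

Let $\nu$ be a finite positive measure on $\mathbb T$, and let $d$ denote arc distance. For $\xi=\theta+\mathrm i\tau$ with $\tau>0$, put $U_\nu(\xi)=-\log|S_\nu(e^{\mathrm i\xi})|$. This is the Poisson integral of $\nu$, so it is nonnegative and harmonic. The usual bound on the Poisson kernel gives

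$$U_\nu(\theta+\mathrm i\tau)\le C\int_{\mathbb T}\frac{\tau\,d\nu(x)}{(\tau+d(\theta,x))^2},\qquad0<\tau\le2\pi. \tag{17}$$

For $\mathbf f,\mathbf p\in\mathbb C^n$ and $K\le n$, define

$$f(\xi)=\sum_{k\le K}f_ke^{\mathrm i(k-1)\xi},\qquad p(\xi)=\sum_{k\le n}p_ke^{-\mathrm i(k-1)\xi}.$$

By Cauchy's formula,

$$\mathbf p^TT_n(S_\nu)^{-1}P_K\mathbf f=\frac1{2\pi}\int_{\mathcal C}\frac{f(\xi)p(\xi)}{S_\nu(e^{\mathrm i\xi})}\,d\xi \tag{18}$$

for every contour $\mathcal C$ going once around the cylinder $\mathbb T\times(0,\infty)$ in the direction of increasing $\theta$. Take $K=n$ and the horizontal contour at height $\tau$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\|T_n(S_\nu)^{-1}\|\le\exp\big(n\tau+\max_\theta U_\nu(\theta+\mathrm i\tau)\big). \tag{19}$$

For an arc $I$ with centre $c_I$, put $\xi_I=c_I+\mathrm i|I|$. The first lemma is a discrete form of the weak-type estimate of [8]. We include a proof.

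**Lemma 5.** *If finitely many disjoint arcs satisfy $U_\nu(\xi_I)\ge n|I|$, then $n\sum_I|I|^2\le C|\nu|$.*

*Proof.* Put $k_I(x)=|I|^2/(|I|+d(c_I,x))^2$. By (17), $n|I|^2\le C\int k_I\,d\nu$.

Go through the arcs in order of nonincreasing length. Select $I$ if $\sum_Jk_J(c_I)\le1$, where $J$ ranges over the arcs already selected. Otherwise discard $I$.

If $|I|\le|J|$ and $x\in I$, then $k_J(c_I)\le4k_J(x)$. Also $\int_{\mathbb T}k_J\,dx\le2|J|$. Since the arcs are disjoint,

$$\sum_{I\text{ discarded}}|I|^2\le\sum_{J\text{ selected}}|J|\sum_{I:\,|I|\le|J|}|I|\,k_J(c_I)\le8\sum_{J\text{ selected}}|J|^2 .$$

It therefore suffices to show that $\sum_{J\text{ selected}}k_J(x)\le12$ for every $x$.

Put $e_J=|J|+d(c_J,x)$. Let $J_0$ be a selected arc minimizing $e_J$, and let $e_0$ be the minimum.

If $J$ was selected before $J_0$, then $|J|+d(c_J,c_{J_0})\le2e_J$, so $k_J(x)\le4k_J(c_{J_0})$. By the selection rule, these arcs contribute at most $4$.

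Every other selected $J$ has $|J|\le|J_0|\le e_0$. Moreover, $e_0+d(x,x')\le2e_J$ for $x'\in J$. These arcs therefore contribute at most

$$4e_0\int_{\mathbb T}\frac{dx'}{(e_0+d(x,x'))^2}\le8.\qquad∎$$

**Lemma 6.** *Let $0<\varepsilon\le1/e$ and $H_0=\log(1/\varepsilon)$. Suppose that $n\ge\max\{H_0,|\nu|\}$ and $K\le\varepsilon n$. Then $T_n(S_\nu)^{-1}P_K=M_0+M_1$, where*

$$\|M_0\|\le\varepsilon^{-C},\qquad L(M_1)\le Cn|\nu|/H_0 .$$

*Proof.* *Step 1: the contour.* Consider the dyadic arcs obtained by repeatedly bisecting $[0,2\pi)$. Let $\tau_0$ be the dyadic length with $H_0\le n\tau_0<2H_0$. Call a dyadic arc $I$ *heavy* if

$$|I|\ge\tau_0\quad\text{and}\quad U_\nu(\xi_I)>n|I|.$$

The whole circle is not heavy, since $U_\nu\le2|\nu|\le2n$ at height $2\pi$. Let $\mathcal I$ be the family of maximal heavy arcs. Together with the dyadic arcs of length $\tau_0$ that they do not cover, they partition $\mathbb T$.

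Over each arc $I$ of this partition, draw the horizontal segment at height $|I|$. Join consecutive segments vertically, and call the resulting contour $\mathcal C$.

Let $\xi=\theta+\mathrm i\tau\in\mathcal C$. Then $\theta$ lies in the closure of a partition arc $I$ with $|I|\le\tau\le\pi$. Let $J\supset I$ be the dyadic arc with $\tau<|J|\le2\tau$. It strictly contains a partition arc, so it is not heavy. The hyperbolic distance from $\xi$ to $\xi_J$ is bounded by an absolute constant. By Harnack's inequality,

$$U_\nu(\xi)\le CU_\nu(\xi_J)\le Cn\tau\qquad\text{on }\mathcal C. \tag{20}$$

Assign each vertical segment to the higher of its two adjacent horizontal segments. That segment lies over an arc of $\mathcal I$. For $I\in\mathcal I$, let $\mathcal C_I$ be the horizontal segment over $I$ together with its assigned vertical segments. The rest of the contour, $\mathcal C_0$, lies at height $\tau_0$.

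Splitting the integral (18) accordingly defines matrices $M_I$ and $M_0$. Put $M_1=\sum_{I\in\mathcal I}M_I$.

*Step 2: the bounded part.* By (20) and the argument used for (19), $\|M_0\|\le e^{Cn\tau_0}\le\varepsilon^{-2C}$.

*Step 3: one heavy arc.* Fix $I\in\mathcal I$ and put $H=n|I|$, so that $H\ge H_0\ge1$. The piece $\mathcal C_I$ has length at most $3|I|$ and lies within distance $2|I|$ of the real point $c_I$. On this piece,

$$|S_\nu(e^{\mathrm i\xi})|^{-1}\le e^{CH},\qquad|p(\xi)|\le\sqrt n\,e^H\|\mathbf p\|.$$

Also $|f^{(l)}(c_I)|\le K^l\sqrt n\,\|\mathbf f\|$. On $\mathcal C_I$, the terms of degree at least $j$ in the Taylor series of $f$ at $c_I$ therefore have total modulus at most

$$\sqrt n\,\|\mathbf f\|\sum_{l\ge j}\frac{(2\varepsilon H)^l}{l!}\le\sqrt n\,\|\mathbf f\|\,\varepsilon^je^{2H}.$$

Keeping only the terms of degree less than $j$ in the integral over $\mathcal C_I$ gives a matrix of rank at most $j$. Consequently, for an absolute constant $C_1$,

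$$\sigma_{j+1}(M_I)\le3H\,e^{CH}\varepsilon^j\le e^{C_1H-jH_0},\qquad j\ge0 .$$

In the sum $\sum_j\log(1+\sigma_{j+1}(M_I))$, there are at most $CH/H_0$ terms with $jH_0\le C_1H$, and each is at most $CH$. The remaining terms sum to at most $2$. Hence

$$\sum_i\log(1+\sigma_i(M_I))\le CH^2/H_0 .$$

*Step 4: summation.* By (F3) and Lemma 5,

$$L(M_1)\le\frac C{H_0}\sum_{I\in\mathcal I}n^2|I|^2\le\frac{Cn|\nu|}{H_0}.\qquad∎$$
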